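# A Short Convergence Proof for Riemannian Gradient Descent in Graph-Regularized Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph-regularized matrix completion fits a low-rank matrix to partial observations while favoring similarity between linked rows or columns. Dong, Absil and Gallivan stated a convergence theorem, with an $O(1/\sqrt N)$ bound on the gradient norm, for Riemannian gradient descent with line minimization on this problem. In this paper, we obtain convergence to the critical set and the bound for the returned iterate from the area of one triangle. A further short argument gives the stated bound at every iterate, which the original proof does not cover. Examples show that the remaining, stronger readings of the theorem are false. In particular, without a stopping test, the iterates need not have a single limit.

**Keywords:** matrix completion; Riemannian optimization; exact line search; iteration complexity

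**MSC:** 90C26, 65K05, 15A83

## 1 Introduction

In recommender systems and related applications, a partially observed matrix $M^\star$ often comes with graphs that describe which rows or columns resemble each other. A low-rank estimate $GH^T$ that uses this information is obtained by minimizing

$$f(G,H)=\frac12\|P_\Omega(GH^T-M^\star)\|_F^2+\frac\alpha2\left(\mathrm{Tr}(G^T\Theta^{\rm r}G)+\mathrm{Tr}(H^T\Theta^{\rm c}H)\right). \tag{1}$$

Dong, Absil and Gallivan [6] minimize $f$ by gradient descent in either of two Riemannian metrics, with exact line minimization. Their main theorem [6, Theorem 5.5] asserts that the generated sequence converges and that, after $N$ iterations,

$$\|\mathrm{grad}f(x^N)\|\le\sqrt{\frac{2L_0\,(f(x^0)-f^\star)}{\Sigma_*N}}. \tag{2}$$

Here $L_0$ is a Lipschitz constant of $\nabla f$ on the initial sublevel set, and $f^\star$ is a lower bound of $f$. The constant $\Sigma_*$, whose existence is stated in [6, Proposition 5.4], is a positive lower bound for the eigenvalues of the metric along the sequence.

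In this paper, we give a short proof of this result (Theorem 5.3). The argument in [6] addresses the iterate at which the stopping test is first met. We treat that iterate, with explicit constants, by one integral and one sum, without citing any result. We then prove (2) for every $N$ with a suitable lower bound $\Sigma_*$. The only outside fact needed for this second step is the curve selection lemma.

The statement needs two clarifications. First, we prove convergence in the following sense: the algorithm stops for every positive tolerance and, if it is never stopped, the function values converge, the gradients tend to zero and the iterates approach the critical set. We do not prove that the infinite sequence has a single limit, because this is false (Proposition 6.2). Second, (2) can fail for the particular values of $\Sigma_*$ proposed in the proof of [6, Proposition 5.4], so a smaller lower bound has to be allowed (Proposition 6.1).

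## 2 Related Work and Discussions

**Complexity bounds.** The usual argument, found in Nesterov [12, §1.2.3] and extended to manifolds by Boumal, Absil and Cartis [4], starts from a quadratic upper bound on $f$. In [6], it takes three lemmas and a proposition: the upper bound, a decrease estimate for an interval of trial stepsizes, an optimization over this interval, and a bound on the metrics. One should also check that the trial points lie in the sublevel set on which the upper bound is stated.

We compare the new iterate with the first stationary point on the search ray instead. The segment leading to that point lies in the sublevel set automatically, so the quadratic bound, the trial stepsizes and this check all disappear. The comparison point is due to Curry [5], and decrease estimates of this kind are classical in the theory of efficient stepsizes [13].

**Bounds at every iterate.** Such bounds are usually derived from the Łojasiewicz gradient inequality. One first proves that the iterates converge, as in [1] (see [7] for a tensor model related to (1)), or else makes the inequality uniform over the limit set [3, Lemma 6]. Proposition 6.2 rules out the first route here. Our proof needs no Łojasiewicz exponent, no length estimate and no uniformization. It uses only Lemma 5.2, a weak form of the Bochnak–Łojasiewicz inequality, whose derivation from curve selection is a standard idea [10, Lemma 4.3]. The resulting recursion is the one familiar from convex optimization [12, §2.1.5]. Thus the ingredients are classical, and the simplification lies in how little of this theory is needed.

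**Counterexamples.** Bolte and Pauwels [2, §5.3] show that exact line search can fail to converge for a smooth convex function. They use the fact that planar line search can reduce to alternating minimization, as we do in Proposition 6.1. Slow escape from saddle points is studied in [8]. We know of no earlier example of nonconvergence for the polynomial (1).

## 3 Notation, definitions and problem statement

We write $x=(G,H)\in\mathbb R^{m\times k}\times\mathbb R^{n\times k}$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\nabla f=(\partial_Gf,\partial_Hf)$ refer to the Euclidean structure of this space. The map $P_\Omega$ sets the entries outside the observed index set $\Omega$ to zero. The matrices $\Theta^{\rm r}=I_m+\gamma_{\rm r}L^{\rm r}$ and $\Theta^{\rm c}=I_n+\gamma_{\rm c}L^{\rm c}$ are formed from graph Laplacians $L^{\rm r},L^{\rm c}\succeq0$ and parameters $\gamma_{\rm r},\gamma_{\rm c}\ge0$.

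**Problem statement.** As in [6, §5], we minimize (1) with $\alpha>0$, starting from an arbitrary point $x^0$. Since $f(x)\ge\frac\alpha2\|x\|^2$, the set

$$\mathcal S^0=\{x: f(x)\le f(x^0)\}$$

is compact, and the polynomial map $\nabla f$ is Lipschitz on it. Let $L_0>0$ be any Lipschitz constant of $\nabla f$ on $\mathcal S^0$, and let $f^\star$ be any lower bound of $f$.

## 4 Optimization on the product space

**Geometric elements.** For $\delta>0$, both metrics of [6] have the form

$$g_x(\xi,\eta)=\mathrm{Tr}(\xi_G^T\eta_GA_x)+\mathrm{Tr}(\xi_H^T\eta_HB_x),$$

with the following positive definite matrices:

- Qrightinv: $A_x=(G^TG+\delta I_k)^{-1}$ and $B_x=(H^TH+\delta I_k)^{-1}$;
- Qprecon: $A_x=H^TH+\delta I_k$ and $B_x=G^TG+\delta I_k$.

The Riemannian gradient is $\mathrm{grad}f(x)=(\partial_Gf(x)A_x^{-1},\ \partial_Hf(x)B_x^{-1})$.

**Algorithm.** Writing $\xi^t=\mathrm{grad}f(x^t)$, the iteration is

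$$x^{t+1}=x^t-s_t\xi^t,\qquad s_t\in\operatorname*{argmin}_{s\ge0}f(x^t-s\xi^t). \tag{3}$$

Any minimizer may be chosen. We regard (3) as defining an infinite sequence, which stays in $\mathcal S^0$. Given a tolerance $\epsilon>0$, the algorithm returns the first iterate $x^N$ with $\|\xi^N\|\le\epsilon$.

By compactness, the eigenvalues of all the matrices $A_{x^t},B_{x^t}$ lie in an interval $[\Sigma,C]$ with $\Sigma>0$. Fix any such interval. Since $\nabla f(x^t)=(\xi^t_GA_{x^t},\xi^t_HB_{x^t})$, we have

$$\langle\nabla f(x^t),\xi^t\rangle\ge\Sigma\|\xi^t\|^2,\qquad\|\nabla f(x^t)\|\le C\|\xi^t\|. \tag{4}$$

As $\|x\|^2\le D_0^2:=2f(x^0)/\alpha$ on $\mathcal S^0$, one may take the values used in [6]:

$$\Sigma=1/(\delta+D_0^2)\ \text{ for Qrightinv},\qquad\Sigma=\delta\ \text{ for Qprecon}. \tag{5}$$

## 5 Convergence analysis

We first bound the decrease in one step, which suffices for convergence and for the returned iterate. We then bound the remaining decrease by the current gradient, which gives the rate at every iterate.

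**Lemma 5.1.** *For every $t\ge0$,*

$$f(x^t)-f(x^{t+1})\ge\frac{\Sigma^2}{2L_0}\|\xi^t\|^2. \tag{6}$$

*Proof.* We may assume $\xi^t\ne0$. Put $u=\xi^t/\|\xi^t\|$, and let $v(s)=\langle\nabla f(x^t-su),u\rangle$ be the rate at which $f$ decreases along the search ray. By (4), $a:=v(0)\ge\Sigma\|\xi^t\|>0$. As $f$ is coercive, $v$ has a first zero $\tau>0$.

On $[0,\tau]$ the value of $f$ decreases, so the ray stays in $\mathcal S^0$ and $v(s)\ge a-L_0s$. In particular, $\tau\ge a/L_0$. The region under the graph of $v$ on $[0,\tau]$ therefore contains a triangle of height $a$ and base $a/L_0$. By (3),

$$f(x^t)-f(x^{t+1})\ge f(x^t)-f(x^t-\tau u)=\int_0^\tau v(s)\,ds\ge\frac{a^2}{2L_0}.\qquad\square$$

The next lemma is needed only for part (iii) of the theorem. It uses the *curve selection lemma* [11, Lemma 3.1]: if $U\subset\mathbb R^d$ is defined by finitely many strict polynomial inequalities and $y\in\overline U$, then there is a real analytic curve $\zeta:[0,1]\to\mathbb R^d$ with $\zeta(0)=y$ and $\zeta(s)\in U$ for $s>0$.

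Let $f_\infty$ be the limit of the nonincreasing, nonnegative sequence $f(x^t)$, and put $e_t=f(x^t)-f_\infty$.

**Lemma 5.2.** *For all sufficiently large $t$, we have $e_t\le\|\nabla f(x^t)\|$.*

*Proof.* Otherwise infinitely many iterates lie in

$$U=\{x: f(x)-f_\infty>0,\ \ (f(x)-f_\infty)^2>\|\nabla f(x)\|^2\}.$$

They accumulate at a point $y\in\overline U$ with $f(y)=f_\infty$. Take $\zeta$ as above, and put $h=f\circ\zeta-f_\infty$ and $K=\max\|\zeta'\|$. Then $h'\le Kh$ on $(0,1]$, so $e^{-Ks}h(s)$ is nonincreasing. This contradicts $h(0)=0<h(1)$. $\square$

**Theorem 5.3.** *For every initial point $x^0$ and both gradient settings, the sequence (3) has the following properties.*

*(i) The values $f(x^t)$ converge, $\mathrm{grad}f(x^t)\to0$, and the distance from $x^t$ to the set of critical points of $f$ tends to zero.*

*(ii) The algorithm stops for every $\epsilon>0$. If it stops after $N\ge1$ iterations, then*

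$$\|\mathrm{grad}f(x^N)\|\le\epsilon<\sqrt{\frac{2L_0(f(x^0)-f^\star)}{\Sigma^2N}}.$$

*In particular, the returned iterate satisfies (2) with $\Sigma_*=\min(\Sigma,\Sigma^2)$.*

*(iii) There is a constant $\Sigma_*\in(0,\Sigma]$, depending on the sequence but not on $N$, such that (2) holds for every $N\ge1$.*

*Proof.* Summing (6) gives

$$\sum_{t\ge0}\|\xi^t\|^2\le\frac{2L_0(f(x^0)-f^\star)}{\Sigma^2}.$$

Hence $\xi^t\to0$, and $\nabla f(x^t)\to0$ by (4). Every accumulation point of the bounded sequence $(x^t)$ is thus critical, which gives (i). The algorithm stops because $\xi^t\to0$. If it stops at $N$, then each of the first $N$ terms of the sum exceeds $\epsilon^2$, which gives (ii).

For (iii), put $c=\Sigma^2/(2L_0C^2)$. By (6), (4) and Lemma 5.2, for large $t$,

$$e_t-e_{t+1}\ge c\,e_t^2\ge c\,e_te_{t+1}.$$

So either $e_t$ is eventually zero, or $1/e_{t+1}\ge1/e_t+c$ for large $t$. In both cases $Ne_N$ is bounded. By (6), so is $N\|\xi^N\|^2\le2L_0Ne_N/\Sigma^2$. If $f(x^0)>f^\star$, this yields (2) for every sufficiently small $\Sigma_*$. If $f(x^0)=f^\star$, all the gradients vanish and (2) is trivial. $\square$

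In both (ii) and (iii) we have $0<\Sigma_*\le\Sigma$. Thus $\Sigma_*$ has the property required in [6, Proposition 5.4].

## 6 Examples

In this section, we justify the two clarifications made in the introduction. The proof of Theorem 5.3 does not depend on these examples.

Take $m=2$ and $n=k=1$, with both entries observed. Let the row graph be a single edge of weight one, and set

$$w=(1,-1)^T/\sqrt2,\quad M^\star=2w,\quad\gamma_{\rm r}=4,\quad\alpha=1/3,\quad\delta=3/7.$$

Then $\Theta^{\rm r}w=9w$ and $\Theta^{\rm c}=1$. Since $k=1$, the two Riemannian gradients differ by the positive factor $(G^TG+\delta)(H^TH+\delta)$, so they generate the same iterates. Both are tangent to the plane $(G,H)=(pw/\sqrt3,\sqrt3\,q)$, which is therefore invariant under (3). On this plane, the objective and the Qprecon metric are

$$F(p,q)=\tfrac12(pq-2)^2+\tfrac12(p^2+q^2)=\tfrac32+\tfrac12(pq-1)^2+\tfrac12(p-q)^2, \tag{7}$$

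$$(q^2+\tfrac17)\,dp^2+(p^2+\tfrac97)\,dq^2. \tag{8}$$

### 6.1 The constants

**Proposition 6.1.** *The following hold in both gradient settings.*

*(a) In the instance above, no single constant $K$ gives $\|\xi^N\|\le K/\sqrt N$ for all $N\ge1$ and all $x^0$ with $f(x^0)\le2$.*

*(b) If $\Sigma_*$ is given the value (5), then (2) fails for some instances, even at the returned iterate.*

*Proof.* (a) For fixed $q$, the function $F$ is a strictly convex quadratic in $p$ with minimizer $2q/(1+q^2)$. The same holds with $p$ and $q$ exchanged. Start at $(p,q)=(\tanh\theta,\tanh2\theta)$ with $\theta>0$. There $\partial_qF=0$, and $F(p,q)\le F(p,p)\le2$.

Since (8) is diagonal, the iteration minimizes alternately over $p$ and $q$. By the duplication formula for $\tanh$, the coordinates after $N$ steps are $\tanh(2^N\theta)$ and $\tanh(2^{N+1}\theta)$, in this order when $N$ is even. None of these points is critical. For even $N$ and $\theta=2^{-N}$, the $N$-th iterate is $(\tanh1,\tanh2)$, so $\|\xi^N\|$ is a positive number independent of $N$.

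(b) Take one of these sequences and a tolerance for which it stops at some $N\ge1$. Then $\xi^N\neq0$. Let $f^\star=0$, and replace $(M^\star,\alpha,\delta,x^0)$ by $(\mu^2M^\star,\mu^2\alpha,\mu^2\delta,\mu x^0)$ with $\mu>0$. This multiplies the iterates by $\mu$, the function values by $\mu^4$ and $L_0$ by $\mu^2$. Rescale the tolerance like the gradients, so that $N$ is unchanged.

For Qprecon, the left and right sides of (2) are multiplied by $\mu$ and $\mu^2$, so (2) fails for small $\mu$. For Qrightinv, the factors are $\mu^5$ and $\mu^4$, so (2) fails for large $\mu$. $\square$

Part (a) shows that the constant in Theorem 5.3(iii) cannot be uniform over a sublevel set. Part (b) shows that the square on $\Sigma$ in Theorem 5.3(ii) cannot be dropped. It is lost between equations (46) and (47) of [6].

### 6.2 The limit points

**Proposition 6.2.** *In the instance above, there is an initial point for which every line minimization has a unique solution and the sequence (3) has two distinct accumulation points, in both gradient settings.*

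The reason is that a global line search can cross from one well of $F$ to the other infinitely often. The proof is given in Appendix A.

## 7 Conclusion

We derived convergence to the critical set and the iteration bound of [6] from a single estimate along the search ray, valid for both metrics. One application of curve selection extended the bound to every iterate. The examples show that the constant of this extension cannot be uniform over a sublevel set, and that convergence to the critical set cannot be strengthened to convergence to a point.

## Appendix A Proof of Proposition 6.2

We use the planar stable manifold theorem [9, §6.2]. Let $\Phi$ be smooth near its fixed point $0\in\mathbb R^2$, and let the eigenvalues of $D\Phi(0)$ satisfy $0<|\lambda|<1<|\lambda'|$. Then there is a $C^1$ curve through $0$, tangent to the $\lambda$-eigenspace, which $\Phi$ maps into itself and on which all orbits tend to $0$.

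**A map on lines.** By (7), $F$ is even and coercive, and its only global minimizers are $\pm z$, where $z=(1,1)$. Moreover, $\nabla^2F(z)=2I$. Fix a disc $D$ centered at $z$, of radius less than one, on which $F$ is strongly convex.

For a line $\ell$ passing close to $z$, let $y(\ell)$ be the minimizer of $F$ on $\ell\cap D$. By the implicit function theorem, $y(\ell)$ depends smoothly on $\ell$. Since $\nabla F(y)=2(y-z)+O(\|y-z\|^2)$, it equals the Euclidean projection of $z$ onto $\ell$ up to $O(\mathrm{dist}(z,\ell)^2)$.

Let $T\ell$ be the line through $y(\ell)$ that is orthogonal to $\ell$ in the metric (8) at that point. If $y(\ell)\ne z$, then the Riemannian gradient at $y(\ell)$ is nonzero and parallel to $T\ell$. The slopes of $\ell$ and $T\ell$ have product $-R(y(\ell))$, where

$$R(p,q)=\frac{7q^2+1}{7p^2+9},\qquad R(z)=\frac12,\qquad\nabla\log R(z)=\frac78(-1,2).$$

**Linearization.** Let $\ell(a,b)$ be the line through $(1,1+a)$ and $-(1,1+b)$. Its slope is $1+(a+b)/2$, and $-\ell(a,b)=\ell(b,a)$. For $\ell=\ell(a,b)$ and small $r=|a|+|b|$, the slope of $T\ell$ is $-\frac12+O(r)$. Projecting $z$ onto the two lines gives

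$$y(\ell)=z+\frac a2(-1,1)+O(r^2),\qquad y(T\ell)=z+\frac a{10}(1,2)+O(r^2). \tag{9}$$

In particular,

$$F(y(\ell))=\frac32+\frac{a^2}2+O(r^3). \tag{10}$$

The line $T^2\ell=\ell(a',b')$ passes through $y(T\ell)$ and has slope

$$\left(1+\frac{a+b}2\right)\frac{R(y(T\ell))}{R(y(\ell))}=1+\frac{a+b}2-\frac{21}{20}a+O(r^2).$$

Hence $a'=a/10+O(r^2)$ and $b'=b-6a/5+O(r^2)$. The map $\ell\mapsto-T^2\ell$ is therefore a smooth map $\Phi(a,b)=(b',a')$ with

$$\Phi(0)=0,\qquad D\Phi(0)=\begin{pmatrix}-6/5&1\\1/10&0\end{pmatrix}.$$

The eigenvalues are $\lambda=(\sqrt{46}-6)/10\in(0,\frac1{10})$ and $\lambda'=-(\sqrt{46}+6)/10<-1$. An eigenvector for $\lambda$ is $(10\lambda,1)$.

On the stable curve, $\Phi$ acts by $b\mapsto\lambda b+O(b^2)$, which preserves the sign of small $b$. So there is an orbit $(a_j,b_j)\to0$ with

$$a_j>0,\qquad b_j>0,\qquad a_j/b_j\to10\lambda\in(0,1). \tag{11}$$

Put $\ell_j=\ell(a_j,b_j)$.

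**The iterates.** We claim that, for large $j$, the iteration (3) makes the steps

$$y(\ell_j)\ \longmapsto\ y(T\ell_j)\ \longmapsto\ -y(\ell_{j+1}). \tag{12}$$

The two search lines are $T\ell_j$ and $T^2\ell_j$. The minimum of $F$ on each tends to $3/2$, so for large $j$ it is attained only in $D\cup(-D)$.

The line $T\ell_j$ tends to the line of slope $-\frac12$ through $z$, and thus misses $-D$. Its unique global minimizer is $y(T\ell_j)$. By strong convexity on $D$, this point lies on the descent ray from $y(\ell_j)$. This proves the first step.

The second line is $T^2\ell_j=-\ell_{j+1}=\ell(b_{j+1},a_{j+1})$. By (10), the minimum of $F-\frac32$ on this line is asymptotic to $b_{j+1}^2/2$ in $D$ and to $a_{j+1}^2/2$ in $-D$. By (11), the latter is strictly smaller, so the unique global minimizer is $-y(\ell_{j+1})$. The displacement from $y(T\ell_j)$ to this point tends to $-2z$. By (9) and (11),

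$$\nabla F(y(T\ell_j))=\frac{a_j}5(1,2)+O(a_j^2),$$

which has negative inner product with that displacement. The minimizer therefore lies on the descent ray, which proves the second step.

Finally, the iteration commutes with $x\mapsto-x$. Starting from $x^0=y(\ell_J)$ with $J$ large, (12) gives

$$x^{2i}=(-1)^i\,y(\ell_{J+i})\qquad(i\ge0).$$

Both $z$ and $-z$ are accumulation points. $\square$
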